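# Memoryless Pure Random Search under Normal Noise: The Optimal Overhead Exponent is √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy pure random search compares an incumbent with a random candidate at each iteration. We find the best way to make this comparison, up to logarithmic factors and in the worst case over objective functions. The noise is normal with known variance, and each test sees only the iteration counter and fresh evaluations of the two points. The benchmark is any search that makes $T$ evaluations, has unlimited memory and knows the distribution of objective values, but ignores locations. One randomly truncated sequential test reaches and retains any level that the benchmark reaches, within $T^{\sqrt2}(\ln T)^{15}$ evaluations and with a loss of $O(1/\ln T)$ in success probability. No sequence of tests does so within $o(T^{\sqrt2})$ evaluations. The corresponding exponent is 2 for prescribed sample sizes, and 1 if the tests may also read the number of evaluations made so far.

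**Key words:** Global optimisation, Noisy objective function, Optimal schedule, Pure random search, Sequential analysis

## 1. Introduction

We consider the problem

$$\text{minimise } g(x) \text{ over } x\in S, \qquad (P)$$

where $g$ is measurable. Each evaluation at $x$ returns $g(x)$ plus an independent normal error of known variance, which we scale to 1. Pure random search draws points independently from a distribution $\delta$ on $S$ and keeps the best.

Alexander, Bulger, Calvin, Romeijn and Sherriff [1] introduced its noisy counterpart, *generalised pure random search* (GPRS), in which a statistical test decides whether each candidate replaces the incumbent. They proved that testing to a prescribed confidence takes infinite expected work, whereas prescribed, increasing sample sizes give convergence. They doubted that an optimal growth schedule could be calculated, and proposed looking for an intermediate sequential method, mentioning the sequential probability ratio test (SPRT).

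We solve this design problem in a distribution-free form. Call a GPRS algorithm *memoryless* if each test uses only the iteration counter, fresh evaluations of the two points and fresh random numbers. The implementations in [1] use no other information. Compare it with a competitor that allocates $T$ evaluations in any way among points drawn from $\delta$. The competitor remembers everything and knows the distribution of objective values, although it too ignores locations.

How many evaluations must one fixed algorithm be allowed, if for every $g$ it is to reach and retain whatever level the competitor reaches, with nearly the same probability? Up to powers of $\ln T$, the answers are as follows.

| Acceptance tests | Evaluations required | Theorem |
|---|---|---|
| Prescribed sample sizes | $T^2$ | 3.3 |
| SPRTs with prescribed parameters, centred at a tie or an improvement | at least $T^{3/2}$ | 3.4 |
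| Arbitrary memoryless tests | $T^{\sqrt2}$ (lower bound for infinitely many $T$) | 2.1, 3.2 |
| Tests that may read the evaluation count | $T$ | 3.5 |

The exponent $\sqrt2$ comes from a conflict between two problems. Suppose that the first $k$ tests would together spend about $k^a$ evaluations on pairs of equal values.

- If $g$ is constant except on a much better set of measure $1/T$, then $T$ iterations are needed, and they cost $T^a$.
- Suppose instead that a promising point appears once in $T$ draws, and that two such points take $T$ evaluations to separate. A memoryless test cannot cheaply tell these rare near-ties from the frequent ties of the first problem. So it needs $k^a\geqslant T^2$, which means $T^{2/a}$ iterations.

The two costs balance at $a=\sqrt2$. The main work is to find one test for which no other objective is worse than these two.

Convergence of noisy random search goes back to Gurin [8] and Devroye [6]. Chia and Glynn [4] obtained rates for non-adaptive replication with smooth objectives. Zhou and Jiang [17] and Zhou and Spall [18] have recently proved almost sure convergence, and in the latter case rates, for averaged and thresholded comparisons. Ding, Rinaldi and Vicente [7] use sequential acceptance tests in local search.

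With memory allowed, the problem is that of a bandit with infinitely many arms. There, ignorance of the value distribution is known in several formulations to cost only logarithmic factors [3, 10, 11, 13, 15]. Assadi and Wang [2] show that one stored arm suffices in a related problem with a known gap, but they keep an account of the samples spent. Hadiji [9] proves a polynomial cost of adaptation to unknown smoothness for cumulative regret. We know of no earlier optimality theorem for the memoryless class.

Section 2 presents the algorithm and its guarantee. Section 3 proves the matching lower bound and then treats the other three rows of the table.

## 2. Algorithm

Let $\nu$ be the law of $g(z)$ for $z\sim\delta$, and put $B_y=\{x:g(x)\leqslant y\}$ and $p(y)=\delta(B_y)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $T\geqslant3$ is an integer and

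$$L=\ln T,\qquad \gamma=\sqrt2,\qquad \theta=\sqrt2-1 .$$

A *test* evaluates the incumbent and the candidate in any adaptive order, and then accepts or rejects the candidate. It makes at least one evaluation and terminates with probability one. It may use fresh random numbers, but it sees neither the locations of the points nor the data of other tests. Any sequence of tests defines an algorithm.

**Memoryless search**

> Step 0. Draw $x_1\sim\delta$ and put $k=1$.
>
> Step 1. Draw a candidate $z_k\sim\delta$.
>
> Step 2. Apply the $k$th test. Put $x_{k+1}=z_k$ if it accepts, and $x_{k+1}=x_k$ if not.
>
> Step 3. Increase $k$ by one and go to Step 1.

We call one execution of Steps 1–3 a *pass*. The *settling work* $W(y)$ is the index of the last evaluation made while the incumbent lies outside $B_y$. It is $0$ if there is no such evaluation, and $\infty$ if there are infinitely many. For noiseless pure random search this is essentially the time taken to hit $B_y$.

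A *$T$-search* is given $T+1$ independent points from $\delta$, identified only by their indices. It makes at most $T$ evaluations, by any adaptive and randomised rule, and then names one point. More points would not help, since unevaluated points are interchangeable. Let $V_T(\nu,y)$ be the supremum, over all $T$-searches, of the probability of naming a point of $B_y$. The search may thus be tailored to $\nu$ and $y$. The *deficit* of an algorithm is

$$D(T,n)=\sup_{\nu,\,y}\big\{V_T(\nu,y)-\mathsf P[W(y)\leqslant n]\big\},$$

where $\nu$ ranges over all probability laws on $\mathbb R$.

Our algorithm is built from a test with two parameters, $\lambda\geqslant1$ and the *patience* $s\geqslant 1$. Its boundary is a simple confidence sequence in the sense of Darling and Robbins [5].

**Test$(\lambda,s)$.** Evaluate the two points in pairs, and let $Z_t$ be the sum of the first $t$ differences, candidate minus incumbent. Accept as soon as $Z_t\leqslant-6\sqrt{\lambda t}$. Otherwise reject as soon as $Z_t\geqslant6\sqrt{\lambda t}$ or $t$ reaches the limit $\lceil144\lambda^2s\rceil$.

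**Randomly truncated acceptance–rejection search (RTARS)**

> Step 0. Draw $x_1\sim\delta$ and put $k=1$.
>
> Step 1. Draw $z_k\sim\delta$, and draw $U$ uniformly from $(0,1)$. Put $\lambda_k=\ln(k+2)$ and $s_k=\min\{U^{-1/\theta},\ k^\theta/U,\ k^2\}$.
>
> Step 2. Apply Test$(\lambda_k,s_k)$. Put $x_{k+1}=z_k$ if it accepts, and $x_{k+1}=x_k$ if not.
>
> Step 3. Increase $k$ by one and go to Step 1.

For $1\leqslant s\leqslant k^2$ we have $\mathsf P[s_k\geqslant s]=\pi_k(s)$, where for all $s\geqslant 1$ we define

$$\pi_k(s)=\min\{s^{-\theta},\ k^\theta/s\}.$$

The expected effort spent on a tie therefore grows like $k^{\sqrt2-1}$, up to logarithms.

THEOREM 2.1. *RTARS satisfies $D(T,\,T^{\sqrt2}L^{15})\leqslant C/L$ for every $T\geqslant3$.*

By enlarging $C$ we may assume that $T$ is large. We first record the properties of the test. Put

$$\psi_s(d)=\min\{s,\max\{1,d^{-2}\}\},\qquad \psi_s(0)=s,$$

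and let $\mu$ be the candidate's value minus the incumbent's. Call a pass *regular* if $|Z_t-\mu t|<6\sqrt{\lambda t}$ for every $t$ up to the limit. For each $t$ this inequality fails with probability at most $2e^{-9\lambda}$, so pass $k$ of RTARS is irregular with probability at most $Ck^{-6}$.

A regular pass never crosses the wrong boundary, and it has stopped once $t\geqslant144\lambda/\mu^2$. Hence a regular pass

$$\text{accepts only if }\mu<0,\qquad \text{accepts if }\mu\leqslant-(\lambda s)^{-1/2},\qquad\text{and costs at most }C\lambda^2\psi_s(\mu). \tag{1}$$

In particular it accepts if $\mu\leqslant -s^{-1/2}$. With the errors held fixed, lowering $\mu$ lowers the whole path $Z_t$, so the acceptance probability is nonincreasing in $\mu$. Together with (1), this shows that RTARS has the improving bias property of [1].

### 2.1. WHAT A $T$-SEARCH CAN ACHIEVE

Up to logarithms, the mean cost of a pass with incumbent value $u$ and patience $s$ is bounded by

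$$H(u,s)=\int\psi_s(v-u)\,\mathrm d\nu(v).$$

Clearly $1\leqslant H(u,s)\leqslant s$. Also $H(u,s)$ is nondecreasing in $s$, and $H(u,s)/s$ is nonincreasing. Finally,

$$H(u,s)\leqslant6H(w,s)\qquad\text{if } s=1\text{ or }(u-w)^2\leqslant2/s, \tag{2}$$

because in the second case $(v-w)^2\leqslant6\max\{(v-u)^2,1/s\}$ for all $v$.

The same function limits every $T$-search. We show this by changing the value of one point at a time, a familiar device in bandit lower bounds [11, 16]. Put $\varepsilon=(TL^3)^{-1/2}$.

LEMMA 2.2. *Let $Y$ be the value of the point named by a $T$-search.*

*(i) $Y$ has a density $f$ with respect to $\nu$ such that $f(w)H(w,T)\leqslant CTL$ for all $w$.*

*(ii) If $J'\subseteq J$ are intervals of length at most $\varepsilon$ and $\nu(J)>0$, then*

$$\left|\mathsf P[Y\in J']-\frac{\nu(J')}{\nu(J)}\,\mathsf P[Y\in J]\right|\leqslant \frac CL .$$

*Proof.* Let $\mathsf P_i^w$ denote probability given that point $i$ has value $w$. Then

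$$f(w)=\sum_{i=1}^{T+1}\mathsf P_i^w[i\text{ is named}]$$

is a density for $Y$.

Let $E$ be an event that involves the evaluations of point $i$ only through the first $t$ of them. The likelihood ratio of these $t$ evaluations, for $v$ against $w$, is $\exp(d\xi-d^2/2)$. Here $d=|v-w|\sqrt t$, and $\xi$ is standard normal under $\mathsf P_i^w$. Discarding the event $\xi<-3\sqrt L$ gives

$$\mathsf P_i^v[E]\geqslant e^{-4d\sqrt L}\big(\mathsf P_i^w[E]-T^{-4}\big)\qquad\text{if }d\sqrt L\leqslant1. \tag{3}$$

For (i), prolong the search by $T$ evaluations of the named point, and let $n_i$ be the total number of evaluations of point $i$. Then $\sum_i n_i\leqslant2T$. For $1\leqslant t\leqslant T$, the event $n_i\geqslant t$ occurs whenever $i$ is named, and it involves only the first $t-1$ evaluations of $i$. So (3) gives

$$\sum_i\mathsf P_i^v[n_i\geqslant t]\geqslant e^{-4}(f(w)-1)\qquad\text{if }(t-1)(v-w)^2L\leqslant1 .$$

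At least $\psi_T(v-w)/L$ values of $t$ meet this condition. Summing over them and integrating over $v$, we obtain

$$2T\geqslant e^{-4}(f(w)-1)H(w,T)/L .$$

Since $H(w,T)\leqslant T$, part (i) follows.

For (ii), apply (3) with $t=T$ to the event that $i$ is named, and sum over $i$. For $v,w\in J$ this gives $f(v)\geqslant e^{-4/L}(f(w)-T^{-2})$. By symmetry,

$$|f(w)-f(v)|\leqslant 4(f(v)+f(w))/L+T^{-2}.$$

The quantity to be bounded is the absolute value of

$$\frac1{\nu(J)}\int_{J'}\int_J(f(w)-f(v))\,\mathrm d\nu(v)\,\mathrm d\nu(w),$$

and so is at most $8/L+T^{-2}$. $\square$

Put $A=C_0TL^6$, where $C_0$ is a sufficiently large absolute constant. Call a level $y$ *accessible* if, for every $u\geqslant y$, there is a power of two $s\in[1,A]$ such that

$$H(u,s)\leqslant A\,p(u-s^{-1/2}). \tag{4}$$

Informally, from any higher level some patience produces an improvement at a cost of about $A$.

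LEMMA 2.3. *If some $T$-search has $\mathsf P[Y\leqslant y-\varepsilon/2]\geqslant1/L$, then $y$ is accessible.*

*Proof.* Fix $u\geqslant y$. For $w\leqslant y-\varepsilon/2$, let $s(w)$ be the least power of two that is at least $\max\{1,(u-w)^{-2}\}$. Since $s(w)\leqslant8TL^3$, it takes at most $CL$ values. For one of these, say $s$, the set $I=\{w\leqslant y-\varepsilon/2:s(w)=s\}$ has $\mathsf P[Y\in I]\geqslant c/L^2$.

Every $w\in I$ satisfies $w\leqslant u-s^{-1/2}$. By (2) it also satisfies

$$H(u,s)\leqslant6H(w,s)\leqslant48L^3H(w,T).$$

Lemma 2.2(i) now gives

$$\frac c{L^2}\leqslant\int_If\,\mathrm d\nu\leqslant\frac{CTL^4}{H(u,s)}\,p(u-s^{-1/2}),$$

which is (4) when $C_0$ is large. $\square$

The next lemma removes the margin $\varepsilon/2$. It applies to any algorithm that compares one incumbent with fresh candidates, whether or not it is memoryless.

LEMMA 2.4. *Suppose that an initial stretch of passes, called the opening, always uses at most $T$ evaluations. Suppose also that the following hold for every $\nu$.*

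*(a) Given the past, the acceptance probability in each pass is nonincreasing in the candidate's value.*

*(b) With probability at least $1-C/L$, no candidate worse than the incumbent is accepted after the opening.*

*(c) If $y$ is accessible, then with probability at least $1-C/L$ the incumbent lies in $B_y$ at some moment when the opening is over and at most $n$ evaluations have been made.*

*Then $D(T,n)\leqslant C/L$, with a larger constant.*

*Proof.* Fix $\nu$, $y$ and a $T$-search. If $\mathsf P[Y\leqslant y]<1/L$, there is nothing to prove. If $\mathsf P[Y\leqslant y-\varepsilon/2]\geqslant1/L$, then $y$ is accessible, and (b) and (c) give $\mathsf P[W(y)\leqslant n]\geqslant1-C/L$.

In the remaining case $y+\varepsilon/2$ is accessible, and $J=(y-\varepsilon/2,\,y+\varepsilon/2]$ has positive mass. Put $J'=(y,\,y+\varepsilon/2]$ and $\rho=\nu(J')/\nu(J)$. Lemma 2.2(ii), applied to $J\setminus J'$, gives

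$$\mathsf P[Y\leqslant y]\leqslant1-\rho+C/L .$$

Let $x^*$ be the first incumbent in $B_{y+\varepsilon/2}$ from the end of the opening onwards. Let $E$ be the event that $x^*$ is already the incumbent when the opening ends. The opening is itself a $T$-search, so Lemma 2.2(ii) gives

$$\mathsf P[E,\ g(x^*)\in J']\leqslant\rho\,\mathsf P[E]+C/L .$$

Now condition on $x^*$ being accepted in a particular later pass, and on the history before that pass. Since $J'$ is the upper part of $J$, condition (a) shows that $g(x^*)\in J'$ with probability at most $\rho$.

Therefore $\mathsf P[g(x^*)\in J']\leqslant\rho+C/L$. By (b) and (c), $\mathsf P[W(y)\leqslant n]\geqslant1-\rho-C/L$. $\square$

### 2.2. THE WORK OF RTARS

The law of the patience is designed for the following inequality. It says that while the useful patience $s$ has received little effort, no other patience can have received too much.

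LEMMA 2.5. *If $1\leqslant s\leqslant R$ and $k\pi_k(s)H(u,s)\leqslant R$, then $k\pi_k(s')H(u,s')\leqslant R^{\gamma}$ for every $s'\geqslant1$.*

*Proof.* Write $h=H(u,s)\geqslant1$. By the definition of $\pi_k$, either $kh\leqslant Rs^\theta$ or $k^\gamma h\leqslant Rs$.

Suppose $s'\geqslant s$. Then $\pi_k(s')\leqslant k^\theta/s'$ and $H(u,s')\leqslant hs'/s$, so it is enough to bound $k^\gamma h/s$. Under the second alternative this is at most $R$. Under the first, since $\theta\gamma<1$,

$$k^\gamma h/s\leqslant(kh)^\gamma/s\leqslant R^\gamma s^{\theta\gamma-1}\leqslant R^\gamma .$$

Suppose $s'\leqslant s$. Then $\pi_k(s')\leqslant(s')^{-\theta}$ and $H(u,s')\leqslant\min\{s',h\}\leqslant(s')^\theta h^{1-\theta}$, so it is enough to bound $kh^{1-\theta}$. Under the first alternative this is at most $Rs^\theta\leqslant R^\gamma$. Under the second, since $1-\theta<1/\gamma$,

$$kh^{1-\theta}\leqslant(k^\gamma h)^{1/\gamma}\leqslant R^{2/\gamma}=R^\gamma . \qquad\square$$

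*Proof of Theorem 2.1.* Take the first $\lceil L\rceil$ passes as the opening. They use at most $T$ evaluations. All later passes are regular with probability at least $1-C/L$, so conditions (a) and (b) of Lemma 2.4 hold. We verify (c) for $n=T^\gamma L^{15}$. Fix an accessible level $y$, and put $k_0=2\lceil\sqrt A\,\rceil$.

We claim that with probability at least $1-C/L$, all passes after the opening are regular and

$$k\,\pi_k(s)\,p\big(g(x_k)-s^{-1/2}\big)<18L \tag{5}$$

for all $k_0\leqslant k\leqslant T^2$ and all powers of two $s\in[1,A]$.

Fix $k$ and $s$, and let $w$ be the least number with $k\pi_k(s)p(w)\geqslant18L$. If there is no such number, (5) is automatic. There are at least $k/3$ passes $j$ with $k/2\leqslant j<k$. Each lies after the opening and has $s\leqslant j^2$. Independently, each has both $g(z_j)\leqslant w$ and $s_j\geqslant s$ with probability at least $\pi_k(s)p(w)/2$. Hence such a pass exists, except with probability at most $T^{-3}$.

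Suppose that it exists, that all passes after the opening are regular, and that (5) fails. Then

$$g(z_j)\leqslant w\leqslant g(x_k)-s^{-1/2}\leqslant g(x_j)-s^{-1/2}.$$

By (1), $z_j$ was accepted. This forces $g(x_k)\leqslant w$, a contradiction. A union bound over at most $CT^2L$ pairs $(k,s)$ proves the claim.

Put $R=18LA$, and call pass $k$ *cheap* if $k\pi_k(s')H(g(x_k),s')\leqslant R^\gamma$ for all $s'\geqslant1$. This property depends only on $k$ and $x_k$. On the event of the claim, (4), (5) and Lemma 2.5 show that every pass with $k_0\leqslant k\leqslant T^2$ and $x_k\notin B_y$ is cheap.

Charge each cheap pass $k\leqslant T^2$ the amount $CL^2\psi_{s_k}(g(z_k)-g(x_k))$. By (1), this covers its cost if it is regular. Given $x_k$, the mean charge is at most

$$CL^2\sum_{i\geqslant0:\ 2^i\leqslant k^2}\pi_k(2^i)\,H(g(x_k),2^{i+1})\leqslant CL^3R^\gamma/k .$$

In addition, charge each pass $k<k_0$ its actual cost. This has mean at most $CL^2\,\mathsf E s_k\leqslant CL^3k^\theta$. The sum of all charges therefore has mean at most

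$$CL^4R^\gamma+CL^3k_0^\gamma\leqslant CT^\gamma L^{14}.$$

By Markov's inequality, the sum is at most $n$ with probability at least $1-C/L$.

Suppose that this happens and that the event of the claim holds. Each pass costs at least one evaluation and $n<T^2$, so $x_k\in B_y$ for some $k\in[k_0,T^2]$. The passes before the first such $k$ cost at most $n$ in total. This proves (c), and Lemma 2.4 completes the proof. $\square$

## 3. Comparing Implementations

Call an integer function $N(T)\geqslant T$ *sufficient* for an algorithm if $D(T,N(T))\leqslant0.01$ for all large $T$. We bound sufficient functions from below, first for arbitrary memoryless tests, then for prescribed sample sizes and for the SPRT. Lastly we show that one extra piece of information removes the polynomial overhead.

The lower bounds use only objectives that take at most three values, all in $[0,3]$. A $T$-search finds these problems easy.

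LEMMA 3.1. *Let $0<\Delta\leqslant1$. Suppose $\nu$ puts mass $q>0$ at $w$, mass $r\leqslant500q$ at $w+\Delta$, and its remaining mass at one value that is at least $w+1$. There is an absolute constant $C_1$ such that $V_T(\nu,w)\geqslant0.99$ whenever $T\geqslant C_1(1/q+\Delta^{-2})$.*

*Proof.* Take $\lceil6/q\rceil$ points, and put $m=\lceil C(1/q+\Delta^{-2})\rceil$. At each point, subtract $w+1/2$ from the evaluations and form their partial sums. Stop when a partial sum exceeds 7 or $m$ evaluations have been made. Name a point that received $m$ evaluations with mean at most $w+\Delta/2$, if there is one.

Some point has value $w$, except with probability at most $e^{-6}$. The first such point is stopped early with probability at most $e^{-7}$, by the exponential martingale inequality. The probability that its mean is too high, or that a worse point qualifies, is at most

$$3501\,e^{-m\Delta^2/8}+(7/q)\,e^{-m/8},$$

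which is below $0.001$ for large $C$.

A point of value at least $w+1$ receives a bounded expected number of evaluations, because its partial sums have drift at least $1/2$. The expected total work is thus at most a constant multiple of $1/q+\Delta^{-2}$. For large $C_1$, stopping after $T$ evaluations adds at most $0.005$ to the failure probability. $\square$

### 3.1. ARBITRARY SEQUENTIAL TESTS

THEOREM 3.2. *There are absolute constants $c>0$ and $C_2\in\mathbb N$ with the following property. If $N$ is sufficient for a memoryless search, then for all large $T$,*

$$N(T)\geqslant cT^{3/2}\qquad\text{or}\qquad N\big(C_2N(T)\big)\geqslant cT^2 .$$

*In particular, $\limsup_{T\to\infty}N(T)/T^{\sqrt2}>0$.*

*Proof.* The last assertion follows from the first, since $N(T)=o(T^{\sqrt2})$ would violate both alternatives. Let $a_k(u,v)$ be the probability that test $k$ accepts a candidate of value $v$ against an incumbent of value $u$.

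*The problems.* Put $n=N(T)$, and let $M$ be the largest integer with $101C_1M^2\leqslant T$. Put

$$\Delta=1/M,\qquad q=0.01/M^2,\qquad r=5/M^2 .$$

For $1\leqslant w\leqslant2-\Delta$, consider the problem in which a point is *good* (value $w$) with probability $q$, *fair* (value $v=w+\Delta$) with probability $r$, and otherwise *poor* (value 3). Good and fair points are called *near*. By Lemma 3.1 and sufficiency,

$$\mathsf P[W(w)\leqslant n]\geqslant0.98 . \tag{6}$$

*Near incumbents are seldom abandoned.* Let $u\in[1,2]$, and consider the law with mass $1/2$ at each of $u$ and 3. By Lemma 3.1 and sufficiency there is an integer $k_1$, independent of $u$ and $T$, such that $\mathsf P[W(u)\leqslant k_1]\geqslant0.98$. On this event every incumbent $x_k$ with $k>k_1$ has value $u$. Hence $\prod_{k>k_1}(1-a_k(u,3)/2)\geqslant0.98$, and so

$$\sum_{k>k_1}a_k(u,3)\leqslant0.05\qquad\text{for all }u\in[1,2]. \tag{7}$$

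*The choice of $w$.* If $n>M^3$, the first alternative holds. Assume therefore that $n\leqslant M^3$. The tests might favour particular values when the incumbent is poor, and we choose $w$ so that this does not help.

Let $t(u)$ be the least $k\leqslant n$ with $\sum_{j\leqslant k}a_j(3,u)\geqslant M^2$, or $n+1$ if there is none. Since $1\leqslant t(u)\leqslant M^3+1$, it cannot increase by more than $M^2$ at every step of the grid $1,1+\Delta,\dots,2$. We can thus fix $w$ with $t(v)\leqslant t(w)+M^2$. For this choice,

$$\sum_{j\leqslant\min\{n,\,t(v)\}}a_j(3,w)\leqslant3M^2 . \tag{8}$$

*The masked search.* Modify the search so that, whenever both points in a pass are near, all evaluations in that pass have mean $v$. To construct this masked search, generate in advance the value of each $z_k$, and one run of each test $k$ for each of the pairs

$$(v,v),\ (3,w),\ (3,v),\ (w,3),\ (v,3),\ (3,3).$$

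All these objects are independent, and each pass uses the run appropriate to its two points. Let $\tau_k$ be the number of evaluations in the $(v,v)$ run of test $k$. Let $\kappa$ be the first $k$ for which $z_k$ is near and the $(3,g(z_k))$ run accepts, with $\kappa=\infty$ if there is none. Put $K=n$, and consider four events.

- $E_1$: one of $x_1,z_1,\dots,z_{k_1}$ is near. For large $T$, $\mathsf P[E_1]\leqslant0.01$.
- $E_2$: a $(w,3)$ or $(v,3)$ run accepts for some $k>k_1$. By (7), $\mathsf P[E_2]\leqslant0.1$.
- $E_3$: $\kappa\leqslant n$ and $z_\kappa$ is good. By (8), this happens with $\kappa\leqslant t(v)$ with probability at most $3M^2q=0.03$. If $t(v)\leqslant n$, then $\mathsf P[\kappa>t(v)]\leqslant e^{-rM^2}<0.01$. So $\mathsf P[E_3]\leqslant0.04$.
- $E_4$: some pass in $(\kappa,K]$ has a near candidate and an accepting $(v,v)$ run, and the last such candidate is good. Which pass is last does not depend on which of the near candidates after $\kappa$ are good. So $\mathsf P[E_4]\leqslant q/(q+r)<0.01$.

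Outside $E_1\cup E_2$, the incumbent is poor until $z_\kappa$ is accepted, and near thereafter. Outside all four events, $x_{K+1}$ is therefore not good. Define also

$$E_5:\qquad\sum_{\kappa<k\leqslant K}\tau_k\,\mathbf 1\{z_k\text{ is near}\}\geqslant M^2 .$$

*Removing the mask.* Consider a hybrid search that masks only the first $M^2$ evaluations made in passes between near points. It differs from the true search in the means of at most $M^2$ evaluations, each shifted by at most $\Delta$. The Kullback–Leibler divergence between the two is at most $M^2\Delta^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The hybrid can be coupled to agree with the masked search until its allowance is used up. Outside $E_1\cup\dots\cup E_5$ the two agree through pass $K$. Then $x_{K+1}$ is not good, and the hybrid has $W(w)>n$. With (6), this gives $0.98\leqslant0.5+0.16+\mathsf P[E_5]$, and so

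$$\mathsf P[E_5]\geqslant0.3 . \tag{9}$$

*The cost of ties.* Now consider the law with mass $1/(100(n+1))$ at $v-1$ and all remaining mass at $v$. Put $C_2=\lceil201C_1\rceil$ and $n'=N(C_2n)$. Lemma 3.1 and sufficiency give $\mathsf P[W(v-1)\leqslant n']\geqslant0.98$.

With probability at least $0.99$, the points $x_1,z_1,\dots,z_n$ all have value $v$. In that case the first $n$ passes are $(v,v)$ runs, and all their evaluations count towards $W(v-1)$. Consequently

$$\mathsf P\Big[\sum_{k\leqslant n}\tau_k\leqslant n'\Big]\geqslant0.97 .$$

In the masked search the candidates are independent of the $\tau_k$. Markov's inequality, applied conditionally on the $\tau_k$, gives

$$\mathsf P[E_5]\leqslant0.03+(q+r)\,n'/M^2 .$$

By (9), $n'\geqslant M^4/20$. This is the second alternative. $\square$

Exact ties are not essential, here or in the next two theorems. Spread each atom uniformly over an interval of length $\eta$ to its right, and raise the target level by $\eta$. The probability of any event determined by the classes of the points and by $m$ evaluations changes by at most $\eta\sqrt m$. The event $W>n$ is an increasing union of such events. Letting $\eta\to0$ shows that the lower bounds persist when the deficit is taken over absolutely continuous $\nu$ only.

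### 3.2. PRESCRIBED SAMPLE SIZES

Suppose now that test $k$ makes a number $m_k$ of evaluations that is fixed in advance. In this class a schedule that is linear in $k$, up to a logarithm, is optimal. We combine it with an acceptance threshold, a device also used in [17].

THEOREM 3.3. *If $N$ is sufficient for a memoryless search with prescribed sample sizes, then $N(T)\geqslant cT^2$ for all large $T$. Conversely, let test $k$ take $t_k=\lceil144k\lambda_k\rceil$ pairs of evaluations and accept when $Z_{t_k}\leqslant-6\sqrt{\lambda_kt_k}$. Then $D(T,T^2L^{16})\leqslant C/L$.*

*Proof.* For the lower bound, use the problems of Theorem 3.2 with $w=1$, so that (6) and (7) hold. Let $K\leqslant n$ be the number of passes completed within $n$ evaluations. If $x_{K+1}$ is not good, then $W(w)>n$.

This time mask every evaluation of a near point in every pass whose candidate is near. The $(3,v)$ run then serves for both kinds of near candidate, so $\mathsf P[E_3]\leqslant q/(q+r)$, with no restriction on $n$. The bounds on $E_1$, $E_2$ and $E_4$ are unchanged. Let the hybrid mask only the first $M^2$ of these evaluations, and let $E_5$ be the event

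$$\sum_{k\leqslant K}m_k\mathbf 1\{z_k\text{ is near}\}\geqslant M^2 .$$

Then (9) follows as before. Markov's inequality gives $\mathsf P[E_5]\leqslant(q+r)n/M^2$, so $n\geqslant M^4/20$.

For the upper bound, apply Lemma 2.4 with an opening of $\lceil L\rceil$ passes. Except with probability $2(k+2)^{-9}$, pass $k$ rejects if $\mu\geqslant0$ and accepts if $\mu\leqslant-k^{-1/2}$. This gives (b), and (a) is clear.

If $y$ is accessible, then (4) with $u=y$ gives $p(y-A^{-1/2})\geqslant1/A$. With probability at least $1-1/T$, some pass $k\in[A,\,A+AL+1]$ has a candidate of value at most $y-A^{-1/2}$. Barring the errors above, the incumbent is in $B_y$ after that pass. The work up to that point is at most $CL(AL)^2\leqslant T^2L^{16}$ for large $T$, which gives (c). $\square$

### 3.3. THE SEQUENTIAL PROBABILITY RATIO TEST

Consider the SPRT between hypotheses $\mu=\mu_0$ and $\mu=\mu_1$, where $\mu_0<\mu_1$, and put $d=-(\mu_0+\mu_1)/2$. For suitable $b,b'>0$, it accepts when $Z_t+dt\leqslant-b'$ and rejects when $Z_t+dt\geqslant b$. The condition $d\geqslant0$ says that the hypotheses are centred at a tie or an improvement. It covers symmetric hypotheses, and also a test of no change against a stated improvement.

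THEOREM 3.4. *Suppose that each test $k$ is an SPRT with prescribed parameters $b_k,b_k'>0$ and $d_k\geqslant0$. Then every sufficient $N$ satisfies $N(T)\geqslant cT^{3/2}$ for all large $T$.*

*Proof.* We may assume $n\leqslant M^3$, and use the level $w$ and the masked search of Theorem 3.2. Put

$$\beta_k=\min\{n,\ 1+b_k/(1+d_k)\}.$$

First, ties satisfy

$$\mathsf E\min\{\tau_k,M^2\}\leqslant C\beta_kM . \tag{10}$$

This is immediate if $\beta_k=n$, since $n\geqslant M$. Otherwise there are two cases. If $d_k>1$, the drift gives $\mathsf E\tau_k\leqslant C(1+b_k/d_k)$. If $d_k\leqslant1$, use the standard estimate that a centred normal random walk with step variance 2 stays below $b$ for $t$ steps with probability at most $C(1+b)/\sqrt t$ [12, Section 5.1], and sum over $t\leqslant M^2$.

Second, poor candidates are expensive. The event that $|Z_t-\mu t|\leqslant t$ for all $t$ has a fixed positive probability. If it occurs and $1\leqslant\mu\leqslant2$, then $0\leqslant Z_t+d_kt\leqslant(3+d_k)t$ for all $t$, and the run makes at least $\beta_k/2$ evaluations. Let $I_k$ indicate that $z_k$ is poor and that the $(w,3)$ and $(v,3)$ runs both make at least $\beta_k/2$ evaluations. The $I_k$ are independent, and $\mathsf EI_k\geqslant c$.

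Now change the horizon. If $\kappa>n$, keep $K=n$. Otherwise let $K$ be the first index with $\sum_{\kappa<k\leqslant K}\beta_k\geqslant C_3n$, so that this sum is at most $(C_3+1)n$. Since $K$ is a function of $\kappa$, the bound on $E_4$ is unaffected.

Given any value of $\kappa\leqslant n$, the sum $\sum_{\kappa<k\leqslant K}\beta_kI_k/2$ has mean at least $cC_3n$ and variance at most $(C_3+1)n^2$. For a large absolute constant $C_3$, Chebyshev's inequality shows that it exceeds $n$ with probability at least $0.99$. When it does, and $E_1\cup E_2$ does not occur, the first $K$ passes use more than $n$ evaluations.

The argument for (9) therefore applies with one further exceptional probability of $0.01$, and it still gives $\mathsf P[E_5]\geqslant0.3$. The event $E_5$ is unchanged if each $\tau_k$ is truncated at $M^2$. By (10) and Markov's inequality,

$$0.3\leqslant C(q+r)\,nM/M^2\leqslant Cn/M^3 .$$

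Hence $n\geqslant cM^3$. $\square$

### 3.4. COUNTING EVALUATIONS INSTEAD OF ITERATIONS

The overhead $T^{\sqrt2}$ disappears once a test may read the number of evaluations made so far, because the work can then be shared equally among patiences. This kind of time sharing is due to Luby, Sinclair and Zuckerman [14], and also underlies the adaptive algorithms of [10, 13].

**Evaluation-clocked search**

> Step 0. Draw an incumbent from $\delta$ and put $i=1$.
>
> Step 1. For $s=1,2,4,\dots,2^i$ in turn, spend a block of exactly $2^i$ pairs of evaluations on successive candidates, using Test$(i,s)$. Reject a candidate whose test is unfinished when the block ends.
>
> Step 2. Increase $i$ by one and go to Step 1.

THEOREM 3.5. *Evaluation-clocked search satisfies $D(T,TL^{12})\leqslant C/L$.*

*Proof.* Take $T$ large, and let the stages $i\leqslant\ln L$ be the opening in Lemma 2.4. The end of a block only lowers the limit of a test, so (a) holds. The probability of an irregular pass after the opening is at most

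$$\sum_{i>\ln L}2(i+1)4^ie^{-9i}\leqslant C/L,$$

which gives (b).

Let $y$ be accessible, and take $s$ from (4) with $u=y$. Put $w=y-s^{-1/2}$ and $q=p(w)$, so that $H(y,s)\leqslant Aq$. Consider the stage with $AL^4\leqslant2^i<2AL^4$. Say that its block $s'\leqslant s$ *succeeds* if it ends with incumbent value at most $w+(s')^{-1/2}$. If block $s$ succeeds, then the incumbent is in $B_y$ within $Ci2^i\leqslant TL^{12}$ evaluations.

Suppose that all passes of the stage are regular, and that block $s'$ is the first to fail. Throughout this block the incumbent's value $u$ exceeds $w+(s')^{-1/2}\geqslant y$. Unless $s'=1$, the success of the previous block also gives $u\leqslant y+(2/s')^{1/2}$. By (2),

$$H(u,s')\leqslant6H(y,s')\leqslant6Aq .$$

Moreover, by (1), no pass of the block before the last has a candidate of value at most $w$.

Consider the passes of the block that have $H(u,s')\leqslant6Aq$ and are not preceded in the block by such a candidate. Sum $CL^2\psi_{s'}(\mu)$ over these passes. In the situation just described, the sum is at least the length $2^{i+1}$ of the block. Its unconditional mean is at most

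$$\sum_{j\geqslant0}(1-q)^j\,CL^2\cdot6Aq\leqslant CL^2A .$$

That situation therefore has probability at most $C/L^2$. There are at most $CL$ blocks, so (c) holds. $\square$

The exponent 1 cannot be lowered. By Lemma 3.1, a $T$-search can find a set of measure $C/T$, and any algorithm needs of order $T$ candidates to meet such a set.

## 4. Conclusion

Under normal noise of known variance, the worst-case overhead exponent of memoryless pure random search is exactly $\sqrt2$. It is attained by a sequential test with a heavy-tailed random truncation, whose mean effort on a tie grows like $k^{\sqrt2-1}$ up to logarithms. This confirms the suggestion in [1] that the right method lies between prescribed confidence and prescribed sample size, although the SPRTs of Section 3.3 fall short of it. Indexing the tests by evaluations rather than iterations reduces the overhead to a logarithmic factor.

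These results concern the work needed to reach a level and stay there, for a single algorithm serving every budget and every objective. The lower bounds do not cover tests that use the locations of the points, which the general definition in [1] permits. We have not optimised the powers of $\ln T$, and we have not proved that the SPRT attains the exponent $3/2$.
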